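\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{psketch}{\medskip\noindent\emph{Proof sketch.}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathscr E}
\newcommand{\N}{\mathscr N}
\newcommand{\Dir}{\mathfrak D}
\newcommand{\Und}{\mathfrak U_R}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\h}{\mathbf h}
\newcommand{\bb}{\mathbf b}
\newcommand{\B}{\mathbf B}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Log}{Log}
\allowdisplaybreaks

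\title{Polls, Patience, and Welfare:\\Forecasting Awareness Before It Settles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the advertising model of Mandal and Nath, awareness spreads through a social network with peer-influence weight $\alpha$, and after $T$ steps it can still be at distance of order $T^{-(1-\alpha)}$ from its steady state. We ask whether a firm has to wait for its average awareness to settle in order to know where it will settle. The firm knows $\alpha$ but not the network, budgets stay fixed for one period of $T$ steps, and one anonymous random consumer is polled at each step. We determine the worst-case error of the best forecast up to constant factors. For $\alpha\leqslant1/2$ it is $T^{-1/2}$. For $\alpha>1/2$ it is $T^{-\beta}(\log T)^{\omega-1}$, where
\[
\varphi=\arccos\frac1{2\alpha},\qquad \omega=\frac{\pi}{\pi-\varphi},\qquad \beta=\frac\omega2\tan\varphi\,\cot(\omega\varphi)>1-\alpha,
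\]
and it improves to $T^{-\sqrt{\alpha(1-\alpha)}}$ on undirected networks of bounded degree irregularity. These rates are attained by explicit weighted sums of the polls. The lower bounds hold for every forecast, already on networks with $O(\log T)$ consumers. For $\alpha>1/2$, the rate over all networks is unchanged when influence travels by random messages. Finally, in a market with two equal consumer segments under the contest of Mandal and Nath, the least worst-case welfare loss after one pilot period has the order of the squared forecast error.
\end{abstract}

\section{Introduction}\label{sec:intro}

An advertiser usually judges a campaign before its effect is complete. Consumers who see an advertisement influence their contacts, who influence theirs, and this process is still under way when the next budget is due. The advertiser rarely has a map of these contacts. What it can obtain is a tracking poll, which asks a few consumers each day which brand they have in mind.

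Mandal and Nath~\cite{MN} model such a market on two timescales. Within a period, budgets are fixed and the awareness of each consumer is the running average of the influences she has received. Between periods, firms revise their budgets according to the \emph{steady state} of this process. Mandal and Nath design a contest whose equilibrium maximizes welfare, and they connect the two timescales by showing that awareness comes within $\epsilon$ of its steady state after $\epsilon^{-1/(1-\alpha)}$ steps, where $\alpha$ is the weight of peer influence. This bound is tight, and it is severe when word of mouth is strong: for $\alpha=0.9$ it is $\epsilon^{-10}$. To choose a budget, however, a firm only needs to know the limit. This leads to our question:
\begin{quote}
\emph{how long must a campaign run before a firm that does not know the network can tell where its awareness will settle?}
\end{quote}
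When $\alpha>1/2$, the answer is polynomially shorter than the settling time. The exponent can be computed exactly, and it depends on whether influence is mutual, although the worst-case settling time does not.

\subsection{Our Contributions}

We consider one period with fixed budgets, known $\alpha$, and one anonymous poll per step. We first observe that averaging the polls cannot beat the settling time (Proposition~\ref{prop:avg}). We then construct weights of both signs that cancel most of the transient on all networks at once (Theorem~\ref{thm:upper}). No forecast, linear or not, improves on them by more than a constant factor in the worst case, because there are two small networks whose steady states differ by the same order and whose polls cannot be reliably told apart (Theorem~\ref{thm:lower}). This determines the optimal error, including its logarithmic factor (Corollary~\ref{cor:main}). For $\alpha>1/2$, the same weights remain optimal over all networks when influence travels by random messages, so that noise itself spreads through the network (Theorem~\ref{thm:random}). We then return to the contest of~\cite{MN}. In a market with two equal segments, we find the exact order of the welfare lost after one pilot period, for every $p$-mean welfare with $p\leqslant1$ (Theorem~\ref{thm:welfare}). Table~\ref{tab:results} compares the exponents.

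\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llccc@{}}
\toprule
\textbf{Method and networks} & \textbf{Worst-case error} & $\alpha=0.6$ & $\alpha=0.75$ & $\alpha=0.9$\\
\midrule
Waiting, any network \cite[Theorem 1]{MN} & $T^{-(1-\alpha)}$ & 2.50 & 4.00 & 10.00\\
Best forecast, all networks & $T^{-\beta}(\log T)^{\omega-1}$ & 2.15 & 2.92 & 6.39\\
Best forecast, undirected networks & $T^{-\sqrt{\alpha(1-\alpha)}}$ & 2.04 & 2.31 & 3.33\\
\bottomrule
\end{tabular}
\caption{Errors after $T$ steps for $\alpha>1/2$, each tight up to constants. The numbers are the exponents $a$ for which accuracy $\epsilon$ takes $\epsilon^{-a+o(1)}$ steps. The last row assumes bounded irregularity (Definition~\ref{def:classes}).}
\label{tab:results}
\end{table}

\section{Related Work}

The problem comes from network advertising, and the tools come from extrapolation and minimax estimation.

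\paragraph{Awareness dynamics.}
The running-average model of awareness is due to Bimpikis, Ozdaglar and Yildiz~\cite{BOY}, in whose version messages are random. Mandal and Nath~\cite{MN} give a deterministic version for $m$ firms. Their convergence rate is, to our knowledge, the best previous guarantee for our problem. The random version is a system of interacting urns, and a change of behavior at the eigenvalue $1/2$ is classical for urns~\cite{Janson}. Tang et al.~\cite{Tang} estimate hidden beliefs in a related urn model from the full history of an agent and her neighbors. Our firm sees neither the network nor individual histories.

\paragraph{Accelerating convergence.}
Richardson extrapolation combines iterates so as to cancel finitely many error terms with known exponents~\cite{Bach,FH}. Here the exponents are unknown and can lie anywhere in a disc. Choosing a polynomial that is small on a set containing the spectrum is the idea behind semi-iterative methods~\cite{ENV}, and noisy iterates are treated in~\cite{SAB}. Our weights follow the construction of Faber polynomials from a conformal map. For undirected networks we adapt the integral representation that K\H{o}vari and Pommerenke~\cite{KP} use to bound such polynomials.

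\paragraph{Minimax extrapolation.}
The duality between linear estimators and two-point lower bounds is developed by Donoho~\cite{Donoho} and by Polyanskiy and Wu~\cite{PW}. The latter combine it with complex analysis to locate transitions from parametric to nonparametric rates, and our approach follows theirs in outline. Exponents from potential theory also govern the extrapolation of analytic functions from noisy data~\cite{DT,BDM} and, recently, of treatment effects~\cite{Overlap}. These works concern other observation models. What is new here is the sharp rate for network awareness, which requires bounds for arbitrary stochastic matrices, control of the noise that they propagate, and networks that realize the extremal transients.

\section{Preliminaries}\label{sec:model}

There are $m\geqslant2$ firms and a set $\N$ of $n$ consumers. A \emph{network} is a row-stochastic matrix $\E=(e_{ij})$ with zero diagonal, not necessarily connected. The peer-influence weight $\alpha\in(0,1)$ is fixed. For $\x\in\mathbb R^n$ we write $\bar x=\frac1n\one^\top\x$.

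\subsection{Awareness Within One Period}

Fix a firm. Its budget and those of its rivals determine a vector $\h\in[0,1]^n$ of direct exposures, which is constant during the period. Starting from $\x(0)\in[0,1]^n$, its awareness evolves as in~\cite{MN}:
\begin{equation}\label{eq:dyn}
\x(t)=\Bigl(1-\frac1t\Bigr)\x(t-1)+\frac1t\bigl[\alpha\E\x(t-1)+(1-\alpha)\h\bigr],\qquad t=1,\dots,T.
\end{equation}
At each consumer the exposures of the firms sum to at most one, and so do their awareness levels. The steady state is $\x^*=(1-\alpha)(I-\alpha\E)^{-1}\h$, and the firm's utility is $n\bar x^*$ minus its spending. Subtracting $\x^*$ from \eqref{eq:dyn} gives
\begin{equation}\label{eq:Phi}
\x(t)-\x^*=\Phi_t(\alpha\E)\bigl(\x(0)-\x^*\bigr),\qquad \Phi_t(z):=\prod_{j=1}^t\frac{j-1+z}{j}.
\end{equation}
The polynomial $\Phi_t$ has non-negative coefficients, $\Phi_t(0)=0$ and $\Phi_t(1)=1$. The sequence $\Phi_t(\alpha)\sim t^{\alpha-1}/\Gamma(\alpha)$ is decreasing, and it is the convergence factor of \cite[Theorem 1]{MN}.

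\begin{definition}[Classes of networks]\label{def:classes}
Let $\Dir$ be the class of all networks. A network is \emph{undirected} if $e_{ij}=a_{ij}/d_i$ for symmetric weights $a_{ij}\geqslant0$ with degrees $d_i=\sum_ja_{ij}>0$. For $R>1$, let $\Und$ be the class of undirected networks whose \emph{irregularity} $\bigl(\frac1n\sum_id_i\bigr)\bigl(\frac1n\sum_id_i^{-1}\bigr)$ is at most $R$.
\end{definition}

For example, $\Und$ contains all regular graphs, and all unweighted graphs with no isolated vertex and average degree at most $R$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\alpha$ and $R$, and ``large $T$'' refers to a threshold with the same dependence.

\subsection{Polls and Forecasts}

At each step $t$ a consumer $i$ is drawn uniformly and independently. She names each firm with probability equal to her current awareness of it, and no firm with the remaining probability. Her identity is not recorded. Let $Y_t$ be $1$ if she names our firm and $0$ otherwise. The $Y_t$ are independent, with means $\bar x(t)$.

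\begin{definition}[Forecast error]
A \emph{forecast} $\hat x$ is a possibly randomized function of the $T$ answers and of $\alpha$, $n$, the exposures and the initial awareness. For a class $\mathfrak C$ of networks, let
\[
\mathrm{Err}_T(\mathfrak C):=\inf_{\hat x}\ \sup_{\E\in\mathfrak C,\ \h,\ \x(0)}\ \bigl(\mathbb E(\hat x-\bar x^*)^2\bigr)^{1/2},
\]
where the supremum includes networks of all sizes.
\end{definition}

We will show that this error has the following order.

\begin{definition}[The rate]\label{def:rate}
For $\alpha>1/2$ put $\varphi=\arccos\frac1{2\alpha}\in(0,\frac\pi3)$, $\omega=\frac\pi{\pi-\varphi}\in(1,\frac32)$ and $\beta=\frac\omega2\tan\varphi\cot(\omega\varphi)$. Define
\[
r_T:=\begin{cases}
T^{-1/2}&\text{for both classes, if }\alpha\leqslant1/2,\\
T^{-\beta}(\log T)^{\omega-1}&\text{for }\Dir,\text{ if }\alpha>1/2,\\
T^{-\sqrt{\alpha(1-\alpha)}}&\text{for }\Und,\text{ if }\alpha>1/2.
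\end{cases}
\]
\end{definition}

\section{First Attempt: Averaging the Polls}\label{sec:avg}

The simplest forecasts are weighted sums of the polls, and their error is controlled by one polynomial. For an entire function $Q(z)=\sum_kQ_kz^k$, put $\|Q\|_\alpha:=\sum_k|Q_k|\alpha^k$. This norm is submultiplicative, and Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
\|Q\|_\alpha\leqslant(1-\alpha)^{-1}\max_{|z|\leqslant1}|Q(z)|.
\end{equation}

\begin{lemma}[Bias and variance]\label{lem:bv}
Let $w_1,\dots,w_T$ be real numbers with sum one, and let $Q=\sum_tw_t\Phi_t$. The forecast $\sum_tw_tY_t$ has variance at most $\sum_tw_t^2$. Its absolute bias is at most $\|Q\|_\alpha$ on $\Dir$, and at most $\sqrt R\max_{[-\alpha,\alpha]}|Q|$ on $\Und$.
\end{lemma}

\begin{proof}
The variance bound follows from independence. By \eqref{eq:Phi} the bias is $\frac1n\one^\top Q(\alpha\E)\mathbf y$ with $\|\mathbf y\|_\infty\leqslant1$, and $\|\E^k\|_\infty=1$ gives the first bound. An undirected $\E$ is self-adjoint, with spectrum in $[-1,1]$, for the inner product with weights $\pi_i=d_i/\sum_jd_j$. In this inner product $\mathbf y$ has norm at most one, and the functional $\frac1n\one^\top$ has squared norm $\sum_i1/(n^2\pi_i)\leqslant R$.
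\end{proof}

\begin{proposition}[Averaging does not beat waiting]\label{prop:avg}
For $\alpha\leqslant1/2$, the weights $w_t=1/T$ have root-mean-square error $O(T^{-1/2})$ on $\Dir$. For every $\alpha$ and every network, non-negative weights with sum one have absolute bias $\gtrsim T^{-(1-\alpha)}$ when $\h=\one$ and $\x(0)=\mathbf0$.
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{lem:bv} and $\|\Phi_t\|_\alpha=\Phi_t(\alpha)\lesssim t^{-1/2}$. In the second, the absolute bias is $\sum_tw_t\Phi_t(\alpha)\geqslant\Phi_T(\alpha)$.
\end{proof}

Since $\alpha$ is known, one might hope to finish by removing the term $\Phi_t(\alpha)$. Four consumers are enough to defeat this.

\begin{example}[A second slow mode]\label{ex:block}
For $\lambda\in[0,1]$ and $|\xi|<1$, the \emph{block} $(\lambda,\xi)$ is the following undirected network on two segments $\{1,2\}$ and $\{3,4\}$. The edges $13$ and $24$ have weight $a=(1-\lambda)(1-\xi^2)/2$, the edge $12$ has weight $1+\xi-a$, and the edge $34$ has weight $1-\xi-a$. The degrees are $1\pm\xi$. The random walk leaves the two segments with probabilities $(1-\lambda)(1\mp\xi)/2$. Started in segment $g$, it is therefore in the first segment after $k$ steps with probability
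\begin{equation}\label{eq:block}
\tfrac12(1+\xi)(1-\lambda^k)+\lambda^k\,1_{\{g=1\}}.
\end{equation}
With $\h=(1,1,0,0)^\top$ and $\x(0)=\mathbf0$, this gives
\[
\bar x^*-\bar x(t)=\frac{1+\xi}2\,\Phi_t(\alpha)-\frac{\xi(1-\alpha)}{2(1-\alpha\lambda)}\,\Phi_t(\alpha\lambda).
\]
Take $\xi\neq0$ and $0<\lambda<1$. Combining $\bar x(T)$ and $\bar x(T/2)$ to cancel the first term leaves an error of order $T^{-(1-\alpha\lambda)}$. As $\lambda$ can be close to one, the worst-case exponent does not improve.
\end{example}

\section{Second Attempt: Signed Weights}\label{sec:upper}

Let $\alpha>1/2$. By Lemma~\ref{lem:bv}, we want $Q(1)=1$ with $Q$ small wherever an eigenvalue of $\alpha\E$ may lie. The variance imposes a condition of the same kind. Indeed, $\Phi_t(z)$ is close to $t^{z-1}/\Gamma(z)$, and $\sum_tw_t^2$ corresponds to a squared $L^2$ norm on the line $\re z=1/2$. This suggests working in the domain
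\[
\Omega:=\{\re z>\tfrac12\}\setminus\mathcal K,\qquad
\mathcal K:=\{|z|\leqslant\alpha\}\ \text{for }\Dir,\qquad \mathcal K:=[-\alpha,\alpha]\ \text{for }\Und .
\]
We orient $\partial\Omega$ upwards, with $\Omega$ on its right. It consists of a pair $\mathcal R$ of rays on the line $\re z=1/2$ and a bounded piece $\mathcal A$. For $\Dir$, this piece is the arc $\{\alpha e^{\ii\vartheta}:|\vartheta|\leqslant\varphi\}$, with endpoints $z_\pm=\frac12\pm\ii\rho$, where $\rho=\frac12\tan\varphi$. For $\Und$, it consists of the two sides of the slit $[\frac12,\alpha]$, which we treat as distinct. With principal branches, define
\begin{align*}
\text{for }\Dir:&\quad\Lambda(z):=\frac1{\ii(\pi-\varphi)}\Log\frac{z-z_-}{z-z_+},&\Psi(z)&:=\omega\rho\cot\frac{\pi\Lambda(z)}2,\\
\text{for }\Und:&\quad\Lambda(z):=0,&\Psi(z)&:=\sqrt{(z-\tfrac12)^2-(\alpha-\tfrac12)^2}.
\end{align*}
Write $S:=\log T$, assume $S\geqslant3$, and put $\Xi(z):=e^{S\Psi(z)}S^{-\Lambda(z)/2}$. All these functions commute with complex conjugation.

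\begin{lemma}[Geometry of the domain]\label{lem:map}
Let $\alpha>1/2$.
\begin{enumerate}
\item[(a)] $\Psi$ is holomorphic in $\Omega$ and continuous up to $\partial\Omega$. Its real part is positive in $\Omega$ and zero on $\partial\Omega$, and $\Psi(z)-z$ is bounded.
\item[(b)] $|\Xi|=1$ on $\mathcal R$. On $\mathcal A$, $|\Xi|=S^{-1/2}$ for $\Dir$ and $|\Xi|=1$ for $\Und$. (The points $z_\pm$ are excluded.) For fixed $T$, the function $|\Xi(z)|T^{-\re z}$ is bounded above and away from zero in $\Omega$. Moreover $\Xi(1)=1/r_T$.
\item[(c)] $1-\alpha<\beta<\sqrt{\alpha(1-\alpha)}<1/2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:map}. Our weights are an inverse Mellin transform of a damped copy of $\Xi$:
\begin{gather}
f(z):=\Xi(z)\,\frac{(z-z_+)(z-z_-)}{z^5}\ \text{ for }\Dir,\qquad
f(z):=\Xi(z)\Bigl(\frac{1-e^{-\Psi(z)}}{\Psi(z)}\Bigr)^3\ \text{ for }\Und,\notag\\
v_t:=\frac1{2\pi\ii}\int_{\partial\Omega}f(\zeta)\,t^{-\zeta}\,d\zeta,\qquad w_t:=\frac{v_t}{v_1+\dots+v_T}.\label{eq:weights}
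\end{gather}
They depend only on $\alpha$, $T$ and the choice between the two classes.

\begin{theorem}[Forecasting beats waiting]\label{thm:upper}
Let $\alpha>1/2$, fix the class $\Dir$ or $\Und$, and let $T$ be large. The weights \eqref{eq:weights} are well defined and real. For every network in the class, of any size, and all $\h,\x(0)\in[0,1]^n$,
\[
\mathbb E\Bigl(\sum_{t=1}^Tw_tY_t-\bar x^*\Bigr)^2\lesssim r_T^2 .
\]
\end{theorem}

\begin{psketch}
Since $f$ is of constant size on $\partial\Omega$, Plancherel's theorem leads to $\sum_tv_t^2\lesssim1$. Up to a bounded error, $F=\sum_tv_t\Phi_t$ is $1/\Gamma$ times a Cauchy integral of $f$. Continuing this integral to $z=1$ picks up the residue $f(1)\asymp1/r_T$. It remains to show that $F$ is bounded in the norms of Lemma~\ref{lem:bv}. For $\Dir$, only $O(S)$ Taylor coefficients matter, and the factor $S^{-1/2}$ on the arc pays for passing from their $\ell^2$ norm to their $\ell^1$ norm. See Appendix~\ref{app:upper} for the full proof.
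\end{psketch}

\begin{remark}[The role of noise]
The polynomials $\Phi_1,\dots,\Phi_T$ span all polynomials of degree at most $T$ that vanish at zero. A firm that observed $\bar x(t)$ exactly could thus take $Q(z)=z^T$ and have error at most $\alpha^T$. The rate $r_T$ comes from the combination of sampling noise and an unknown network.
\end{remark}

\section{No Forecast Does Better}\label{sec:lower}

Split the consumers into two fixed segments $\N_1,\N_2$ of equal size, and define the \emph{influence share} of the first segment by
\[
\mu(\E):=\frac{1-\alpha}n\,\one^\top(I-\alpha\E)^{-1}\one_{\N_1}\ \in\ \Bigl[\frac{1-\alpha}2,\frac{1+\alpha}2\Bigr].
\]
If a firm's exposure equals $h_g$ throughout $\N_g$, then $\bar x^*=\mu h_1+(1-\mu)h_2$. Let $J:=\lceil\log T/\log(1/\alpha)\rceil$, so that $\alpha^J\leqslant1/T$.

\begin{theorem}[Two networks with similar polls]\label{thm:lower}
Let $\alpha\in(0,1)$, fix the class $\Dir$ or $\Und$, and let $T$ be large. For every $n\geqslant16(J+1)$ divisible by four, the class contains networks $\E^0,\E^1$ on $n$ consumers with the following properties.
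\begin{enumerate}
\item[(a)] \emph{Different steady states.} $\mu(\E^1)-\mu(\E^0)\gtrsim r_T$.
\item[(b)] \emph{Similar polls.} Suppose that every firm starts from zero awareness and has constant exposure on each segment. Then the laws of the $T$ answers under $\E^0$ and $\E^1$ are within total variation distance $1/2$, even if each respondent also reports her segment.
\end{enumerate}
\end{theorem}

\begin{psketch}
Cauchy's formula, applied with $1/\Xi$ in place of $\Xi$, writes the constant sequence $r_T$ as a mixture of transients $\Phi_t(\zeta)$, $\zeta\in\mathcal K$, plus a remainder of bounded $\ell^2$ norm on $1\leqslant t\leqslant T$. A shift of the steady state can therefore be hidden by a change in the transient. For $\Dir$ the mixing measure has total variation of order $\sqrt S$, but it oscillates enough for its moments to stay bounded. We build two networks whose random walks differ by a small multiple of these moments. See Appendix~\ref{app:lower} for the full proof.
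\end{psketch}

\begin{corollary}\label{cor:main}
For every $\alpha\in(0,1)$, for $\mathfrak C=\Dir$ or $\Und$, and for large $T$, we have $\mathrm{Err}_T(\mathfrak C)\asymp r_T$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:avg} and Theorem~\ref{thm:upper} give the upper bound. For the lower bound take $\h=\one_{\N_1}$ and give the other firms no exposure, so that $\bar x^*=\mu$. By Theorem~\ref{thm:lower}(b), every test between $\E^0$ and $\E^1$ errs with probability at least $1/4$ on one of them. Apply this to the test that selects the network whose $\mu$ is nearer to $\hat x$. When it errs, $|\hat x-\bar x^*|$ is at least half of the gap in (a).
\end{proof}

\begin{remark}[Scope]\label{rem:scope}
The lower bound concerns a single period with fixed budgets and anonymous respondents. It does not cover a firm that chooses individual respondents or pools several periods. In \cite{MN} the clock $t$ restarts with each period, so holding budgets fixed over several periods multiplies the factors in \eqref{eq:Phi}.
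\end{remark}

\subsection{Adding Random Messages}

In the spirit of~\cite{BOY}, suppose that each consumer receives one random message per step. Awareness then follows
\begin{equation}\label{eq:random}
\mathbf X(t)=\Bigl(1-\frac1t\Bigr)\mathbf X(t-1)+\frac1t\,\mathbf Z(t),\qquad\mathbf X(0)=\x(0).
\end{equation}
Given the past, $\mathbf Z(t)\in\{0,1\}^n$ has independent coordinates and mean $\alpha\E\mathbf X(t-1)+(1-\alpha)\h$. Given the whole process, the polls $Y_t$ are independent with means $\bar X(t)$. An early random message now affects all later polls, so their errors are correlated.

\begin{theorem}[The rate survives random messages]\label{thm:random}
Let $\alpha>1/2$, let $T$ be large, and consider the class $\Dir$ under \eqref{eq:random}. The least worst-case root-mean-square error of a forecast of $\bar x^*$ from $Y_1,\dots,Y_T$ has order $T^{-\beta}(\log T)^{\omega-1}$, and the weights \eqref{eq:weights} attain this order.
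\end{theorem}

\begin{psketch}
The noise created at each step starts a transient of its own, which the later weights damp in the same way as the original one. For the lower bound we take many disjoint copies of the networks of Theorem~\ref{thm:lower}. See Appendix~\ref{app:random}.
\end{psketch}

\section{From Forecasts to Welfare}\label{sec:welfare}

We now return to the contest. Suppose that firms target segments: firm $s$ spends $b_{s,g}\geqslant0$ on each consumer of $\N_g$, with $b_{s,1}+b_{s,2}\leqslant C$. Write $B_g=\sum_sb_{s,g}$. The platform uses the Power RCSF of~\cite{MN}, which gives the exposures $h_{s,g}=\kappa b_{s,g}B_g^{\eta-1}$ (zero if $B_g=0$), with $0<\eta<1$ and $0<\kappa\leqslant(mC)^{-\eta}$. It also levies their per-unit charge $\tau=(m-1)(1-\eta)/(m\eta)$ and divides each firm's payment equally among its rivals. In this section constants may also depend on $m$, $C$, $\kappa$ and $\eta$.

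Divide utilities by $n/2$, and put $M_1=2\mu$, $M_2=2(1-\mu)$ and $\theta=1/(1-\eta)$. The transfers cancel in the sum of the utilities. This sum, and its maximizer subject to $B_1+B_2\leqslant mC$, are
\begin{equation}\label{eq:opt}
U_\mu(\B)=\sum_{g=1}^2\bigl(\kappa M_gB_g^\eta-B_g\bigr),\qquad
B_g(\mu)=M_g^\theta\min\Bigl\{(\kappa\eta)^\theta,\frac{mC}{M_1^\theta+M_2^\theta}\Bigr\}.
\end{equation}
The equal split of $\B(\mu)$ is the equilibrium of \cite[Theorem 4]{MN} for the weights $M_1,M_2$. Let $W_p$ be the power mean of order $p\leqslant1$ of the utilities, taken to be zero if one of them is negative. Then $W_p\leqslant\max\{0,U_\mu/m\}$, with equality at equal splits. Hence the optimal welfare is $W^*=U_\mu(\B(\mu))/m$ for every $p$.

Reaching this optimum requires knowledge of $\mu$. A \emph{pilot rule} runs a feasible profile of its choice for one period from zero awareness, observes the $T$ polls, and outputs a feasible profile $\hat\bb$. It may randomize, and it knows everything except the network.

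\begin{theorem}[Welfare after one pilot period]\label{thm:welfare}
Let $\alpha$, the class, $T$ and $n$ be as in Theorem~\ref{thm:lower}. In the two-segment market, for every $p\leqslant1$,
\[
\inf_{\text{pilot rules}}\ \sup_{\E}\ \mathbb E\Bigl[1-\frac{W_p(\hat\bb)}{W^*}\Bigr]\asymp r_T^2,
\]
where $\E$ ranges over the networks of the class with $n$ consumers. One rule attains this order for all $p\leqslant1$: forecast $\mu$, and play the equilibrium for the forecast value.
\end{theorem}

\begin{proof}
On the interval $[\frac{1-\alpha}2,\frac{1+\alpha}2]$, the functions $B_g(\mu)$ are Lipschitz and bounded away from zero, and $W^*\asymp1$.

\emph{Upper bound.} In the pilot let $b_{1,1}=C$, and let all other spending be zero. Firm~1 then has $\bar x^*=\kappa C^\eta\mu$. Rescaling its forecast and clipping it to the interval gives $\hat\mu$ with $\mathbb E(\hat\mu-\mu)^2\lesssim r_T^2$. Output the equal split of $\B(\hat\mu)$. Since $\B(\hat\mu)$ maximizes $U_{\hat\mu}$,
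\[
U_\mu(\B(\mu))-U_\mu(\B(\hat\mu))\leqslant(U_\mu-U_{\hat\mu})(\B(\mu))-(U_\mu-U_{\hat\mu})(\B(\hat\mu))\lesssim(\mu-\hat\mu)^2,
\]
where we used $(U_\mu-U_{\hat\mu})(\B)=2\kappa(\mu-\hat\mu)(B_1^\eta-B_2^\eta)$.

\emph{Lower bound.} The function $U_\mu$ is strongly concave on $[0,mC]^2$, uniformly in $\mu$. A profile with totals $\hat\B$ therefore has $W^*-W_p\gtrsim\min\{1,\|\hat\B-\B(\mu)\|^2\}$. By \eqref{eq:opt}, $\mu=B_1^{1-\eta}/(B_1^{1-\eta}+B_2^{1-\eta})$ is a Lipschitz function of $\B(\mu)$. So the optimal totals for the two networks of Theorem~\ref{thm:lower} are at distance $\gtrsim r_T$. Part (b) of that theorem applies to every pilot profile. As in Corollary~\ref{cor:main}, on one of the two networks $\hat\B$ misses the optimum by at least half of this distance with probability at least $1/4$.
\end{proof}

\section{Conclusion}

Under strong peer influence, polls reveal the steady state of average awareness polynomially sooner than the dynamics reach it. We found the exact order of the best forecast from one period, over all networks and over undirected networks of bounded irregularity. In a two-segment market, its square is the welfare that an efficient contest loses because the network is unknown.

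Two extensions remain open. A firm might vary its spending during the period in order to learn faster, and the number of polls per step might grow polynomially with $T$. Our lower bound covers neither case, and we do not know the optimal exponents.

\appendix

\section{Appendix to Section~\ref{sec:upper}}

\subsection{Two elementary estimates}

For integers $1\leqslant\ell\leqslant t$, let $\Phi_{\ell,t}(z):=\prod_{j=\ell}^{t-1}\frac{j+z}{j+1}$, so that $\Phi_t=z\Phi_{1,t}$. The $j$th factor is $(1+1/j)^{z-1}$ times $(1+z/j)(1+1/j)^{-z}$, and the latter is $1+O(j^{-2})$ on compact sets. Hence the entire functions $g_\ell(z):=\prod_{j\geqslant\ell}(1+z/j)(1+1/j)^{-z}$ are uniformly bounded on $|z|\leqslant1$, and there
\begin{equation}\label{eq:euler}
\Phi_{\ell,t}(z)=(t/\ell)^{z-1}\bigl(g_\ell(z)+O(1/t)\bigr),\qquad \Phi_t(z)=\frac{t^{z-1}}{\Gamma(z)}+O(1/t).
\end{equation}
The second estimate uses Euler's product $zg_1(z)=1/\Gamma(z)$.

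Next, every continuously differentiable function $U$ on $[0,\infty)$ satisfies
\begin{equation}\label{eq:sample}
\sum_{t\geqslant1}\frac{|U(\log t)|^2}t\lesssim\|U\|_2^2+\|U\|_\infty\|U'\|_\infty .
\end{equation}
Indeed, the interval $[\log t,\log(t+1)]$ has length between $1/(2t)$ and $1/t$, and on it $|U(\log t)|^2\leqslant|U(\sigma)|^2+2\|U\|_\infty\|U'\|_\infty/t$. Integrate over this interval and sum over $t$.

\subsection{Proof of Lemma~\ref{lem:map}}\label{app:map}

For $\Und$, the radicand avoids $(-\infty,0]$ in $\Omega$ and belongs to it on $\partial\Omega$. Also $\Psi(z)=z-\frac12+O(1/|z|)$ at infinity, and $\Psi(1)=\sqrt{\alpha(1-\alpha)}$. This gives (a) and (b).

For $\Dir$, the number $(\pi-\varphi)\re\Lambda(z)$ is the angle under which the chord $[z_-,z_+]$ is seen from $z$. By the inscribed angle theorem, $\re\Lambda$ equals $0$ on $\mathcal R$, equals $1$ on $\mathcal A$, and lies strictly between these values in $\Omega$. The function $\Lambda$ has no zero, and
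\[
\re\cot(x+\ii y)=\frac{\sin2x}{\cosh2y-\cos2x},
\]
so $\re\Psi$ has the stated signs. At the corners $z_\pm$ the imaginary part of $\Lambda$ tends to $\mp\infty$, and $\Psi\to\pm\ii\omega\rho$. At infinity $\pi\Lambda/2=\omega\rho/(z-\frac12)+O(|z|^{-3})$, so $\Psi(z)=z-\frac12+O(1/|z|)$. From $z=1$ the chord is seen under the angle $2\varphi$. Thus $\Lambda(1)/2=\varphi/(\pi-\varphi)=\omega-1$ and $\Psi(1)=\beta$. This gives (a) and (b).

For (c), write $\Psi_{\mathfrak D}$ and $\Psi_{\mathfrak U}$ for the two maps. The functions $\re(\Psi_{\mathfrak D}-z+\alpha)$ and $\re(\Psi_{\mathfrak U}-\Psi_{\mathfrak D})$ are bounded and harmonic in the domain for $\Dir$. Their boundary values are non-negative and not identically zero. By the maximum principle for bounded harmonic functions, both are positive at $z=1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

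By Lemma~\ref{lem:map}, $f$ is holomorphic in $\Omega$ and continuous up to $\partial\Omega$, and $|f(\zeta)|\lesssim|\zeta|^{-3}$ on $\partial\Omega$. In $\Omega$ we have $|f(z)|\leqslant A_T|z|^{-3}T^{\re z}$ for some $A_T<\infty$. This bound justifies the contour shifts below.

\emph{Step 1: the variance.} For $\sigma\geqslant0$ let
\[
V(\sigma):=\frac1{2\pi\ii}\int_{\partial\Omega}f(\zeta)e^{-\sigma(\zeta-1/2)}\,d\zeta,\qquad\text{so that}\quad v_t=t^{-1/2}V(\log t).
\]
By conjugation symmetry $V$ is real. Closing the contour to the right shows that $V(\sigma)=0$ for $\sigma\geqslant S$. Since $\re\zeta\geqslant1/2$ on the contour, $|V|+|V'|\lesssim1$. The contribution of $\mathcal R$ to $V$ has bounded $L^2$ norm by Plancherel's theorem. The piece $\mathcal A$ meets the line $\re\zeta=1/2$ transversally, so its contribution is $O(1/(1+\sigma))$. Thus $\|V\|_2\lesssim1$, and \eqref{eq:sample} gives
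\begin{equation}\label{eq:var}
\sum_tv_t^2\lesssim1 .
\end{equation}

\emph{Step 2: from sums to integrals.} Define the entire functions
\[
F:=\sum_{t=1}^Tv_t\Phi_t,\qquad F_\ell:=\frac1\ell\sum_{t=\ell}^Tv_t\Phi_{\ell,t},\qquad H_\sigma(z):=\int_\sigma^\infty V(\sigma')e^{(\sigma'-\sigma)(z-1/2)}\,d\sigma' .
\]
Note that $F=zF_1$. The functions $F_\ell$ with $\ell>1$ are needed only for Theorem~\ref{thm:random}. For $|z|\leqslant1$, \eqref{eq:euler} gives
\[
F_\ell(z)=\ell^{-z}\Bigl[g_\ell(z)\sum_{t\geqslant\ell}V(\log t)\,t^{z-3/2}+O\Bigl(\sum_{t\geqslant\ell}t^{\re z-5/2}\Bigr)\Bigr].
\]
The derivative of $x\mapsto V(\log x)x^{z-3/2}$ is $O(x^{\re z-5/2})$. With the same error we may therefore replace the first sum by the integral over $[\ell,\infty)$, which equals $\ell^{z-1/2}H_{\log\ell}(z)$. Hence, for $|z|\leqslant1$,
\begin{equation}\label{eq:FH}
F_\ell(z)=\ell^{-1/2}g_\ell(z)H_{\log\ell}(z)+O(\ell^{-3/2}),\qquad F(z)=\frac{H_0(z)}{\Gamma(z)}+O(1).
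\end{equation}

\emph{Step 3: the normalization.} For $\re z<1/2$, Fubini's theorem gives
\begin{equation}\label{eq:Hcauchy}
H_\sigma(z)=\frac1{2\pi\ii}\int_{\partial\Omega}\frac{f(\zeta)e^{-\sigma(\zeta-1/2)}}{\zeta-z}\,d\zeta .
\end{equation}
For any $z\notin\partial\Omega$, let $I(z)$ denote the right-hand side with $\sigma=0$. Move the contour in \eqref{eq:Hcauchy} to a line $\re\zeta=c>1$. By analytic continuation, the new formula for $H_0$ holds whenever $\re z<c$. Moving the contour back across a point $z\in\Omega$ gives
\begin{equation}\label{eq:jump}
H_0(z)=f(z)+I(z)\qquad(z\in\Omega).
\end{equation}
Now $I(1)=O(1)$ and $f(1)\asymp1/r_T\to\infty$. So for large $T$,
\begin{equation}\label{eq:norm}
v_1+\dots+v_T=F(1)=f(1)+O(1)\asymp1/r_T .
\end{equation}
By Lemma~\ref{lem:bv}, \eqref{eq:var} and \eqref{eq:norm}, it remains to show that $\|F\|_\alpha\lesssim1$ for $\Dir$ and that $\max_{[-\alpha,\alpha]}|F|\lesssim1$ for $\Und$.

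\emph{Step 4: the bias for $\Dir$.} Since $\|F\|_\alpha=\alpha\|F_1\|_\alpha$, it suffices to prove
\begin{equation}\label{eq:strong}
\sum_{\ell=1}^T\|F_\ell\|_\alpha^2\lesssim1 .
\end{equation}
For a function $U$ on $[0,\infty)$, put $[U]:=\bigl(\sum_{\ell\leqslant T}|U(\log\ell)|^2/\ell\bigr)^{1/2}$, which is a seminorm. By \eqref{eq:FH} and \eqref{eq:cauchy}, we must bound the seminorm of $\sigma\mapsto\|H_\sigma\|_\alpha$. By \eqref{eq:Hcauchy}, $\alpha^k$ times the $k$th Taylor coefficient of $H_\sigma$ is
\[
\frac1{2\pi\ii}\int_{\partial\Omega}f(\zeta)\Bigl(\frac\alpha\zeta\Bigr)^ke^{-\sigma(\zeta-1/2)}\,\frac{d\zeta}\zeta=U_k^{\mathcal R}(\sigma)+U_k^{\mathcal A}(\sigma),
\]
where we have split the contour into its two parts. We bound three contributions.

\emph{The tail.} We have $|H_\sigma|\lesssim\sqrt T$ on the unit disc. The terms with $k>J$ thus contribute $O(\sqrt T\alpha^J)=O(T^{-1/2})$ to $\|H_\sigma\|_\alpha$, and this has bounded seminorm.

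\emph{The rays.} For $\zeta=\frac12+\ii y\in\mathcal R$, put $x=1-\alpha^2/|\zeta|^2\in[0,1)$. Since $|\zeta-z_+||\zeta-z_-|=|\zeta|^2-\alpha^2$, we have $|f(\zeta)|=x|\zeta|^{-3}$. Also $|\alpha/\zeta|^k=(1-x)^{k/2}$ and $|dy|\asymp|\zeta|^3|dx|$. The triangle inequality and Plancherel's theorem give
\begin{align*}
\|U_k^{\mathcal R}\|_\infty+\|(U_k^{\mathcal R})'\|_\infty&\lesssim\int_0^1x(1-x)^{k/2}dx\lesssim(k+1)^{-2},\\
\|U_k^{\mathcal R}\|_2^2&\lesssim\int_0^1x^2(1-x)^kdx\lesssim(k+1)^{-3}.
\end{align*}
By \eqref{eq:sample}, $[U_k^{\mathcal R}]\lesssim(k+1)^{-3/2}$, which is summable in $k$.

\emph{The arc.} The numbers $U_k^{\mathcal A}(\sigma)$ are Fourier coefficients of $f(\zeta)e^{-\sigma(\zeta-1/2)}1_{\{|\vartheta|\leqslant\varphi\}}$, where $\zeta=\alpha e^{\ii\vartheta}$. With $d=\varphi-|\vartheta|$ we have $|f|\lesssim S^{-1/2}d$ and $\re\zeta-\frac12\gtrsim d$. Bessel's inequality gives $\sum_k|U_k^{\mathcal A}(\sigma)|^2\lesssim S^{-1}(1+\sigma)^{-3}$. As $J\lesssim S$, the Cauchy--Schwarz inequality yields $\sum_{k\leqslant J}|U_k^{\mathcal A}(\sigma)|\lesssim(1+\sigma)^{-3/2}$, which has bounded seminorm. This proves \eqref{eq:strong}.

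\emph{Step 5: the bias for $\Und$.} Let $f^*:=e^{-(S-3)\Psi}\bigl((1-e^{-\Psi})/\Psi\bigr)^3$. Since $\re\Psi\geqslant0$, we have $|f^*|\leqslant1$ and $|f^*(z)|\lesssim|z|^{-3}$ in $\Omega$. On $\partial\Omega$ the function $\Psi$ is imaginary, so $f^*=\bar f$ and $|f|\leqslant1$ there. For $z\notin\partial\Omega$, Cauchy's formula gives
\[
\frac1{2\pi\ii}\int_{\partial\Omega}\frac{f^*(\zeta)}{\zeta-z}\,d\zeta=-f^*(z)1_\Omega(z).
\]
Adding the complex conjugate of this identity to the definition of $I$, we obtain
\[
I(z)-\overline{f^*(z)}\,1_\Omega(z)=\frac1\pi\int_{\partial\Omega}f(\zeta)\,d\arg(\zeta-z).
\]
The contour has four straight pieces, and on each the argument has total variation at most $\pi$. Hence $|I|\leqslant5$ off $\partial\Omega$. By \eqref{eq:Hcauchy}, $|H_0|\leqslant5$ on $[-\alpha,\frac12)$. Letting $z$ tend to the slit in \eqref{eq:jump} gives $|H_0|\leqslant6$ on $[\frac12,\alpha]$. By \eqref{eq:FH}, $|F|\lesssim1$ on $[-\alpha,\alpha]$. \hfill$\square$

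\section{Appendix to Section~\ref{sec:lower}}

\subsection{A transient that imitates a constant}

\begin{lemma}\label{lem:measure}
Let $\alpha\in(0,1)$, fix one of the two classes, and let $T$ be large. There is a complex measure $\nu$ on $\{|z|\leqslant\alpha\}$ with real moments such that
\[
\int d\nu=\int z\,d\nu=r_T,\qquad\Bigl|\int z^kd\nu\Bigr|\lesssim\alpha^k\quad(k\geqslant0),\qquad\sum_{t=1}^T\Bigl(r_T-\int\Phi_t\,d\nu\Bigr)^2\lesssim1 .
\]
For $\Und$, it is a real signed measure on $[0,\alpha]$ of total variation $O(1)$.
\end{lemma}

\begin{proof}
For $\alpha\leqslant1/2$, take $\nu=r_T\bigl(\alpha^{-1}\delta_\alpha+(1-\alpha^{-1})\delta_0\bigr)$. Each term of the last sum is then at most $r_T^2=1/T$. From now on let $\alpha>1/2$.

\emph{Step 1: a contour identity.} Put
\[
G(\zeta):=\frac{\zeta-\alpha}{(1-\alpha)\,\zeta^3(1-\zeta)\,\Xi(\zeta)},\qquad d\nu_0:=\frac1{2\pi\ii}\,\Gamma(\zeta)G(\zeta)\,d\zeta\quad\text{on }\mathcal A .
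\]
For $1\leqslant t\leqslant T$, the function $G(\zeta)t^{\zeta-1}$ is bounded near the corners of $\Omega$ and decays like $|\zeta|^{-3}$ at infinity, by Lemma~\ref{lem:map}(b). Its only pole in $\Omega$ is at $1$, with residue $-r_T$. The contour is clockwise, so
\begin{equation}\label{eq:identity}
r_T=\frac1{2\pi\ii}\int_{\partial\Omega}G(\zeta)t^{\zeta-1}d\zeta=t^{-1/2}U(\log t)+\int\frac{t^{\zeta-1}}{\Gamma(\zeta)}\,d\nu_0,
\end{equation}
where $U(\sigma):=\frac1{2\pi}\int_{\mathcal R}G(\frac12+\ii y)e^{\ii\sigma y}dy$. Since $|G|\lesssim|\zeta|^{-3}$ on $\mathcal R$, Plancherel's theorem and \eqref{eq:sample} give $\sum_t|U(\log t)|^2/t\lesssim1$.

\emph{Step 2: the moments of $\nu_0$.} They are real by conjugation symmetry. For $\Und$, the values of $G$ on the two sides of the slit are conjugate and bounded. The two sides thus combine into a real measure on $[\frac12,\alpha]$ of total variation $O(1)$.

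For $\Dir$, write $\zeta=\alpha e^{\ii\vartheta}$ and
\[
u(\vartheta):=\log\frac{|\zeta-z_-|}{|\zeta-z_+|}=\log\frac{\sin((\varphi+\vartheta)/2)}{\sin((\varphi-\vartheta)/2)},\qquad u'=\frac{\sin\varphi}{\cos\vartheta-\cos\varphi}=\frac{\cosh u+\cos\varphi}{\sin\varphi}.
\]
On the arc, $\Lambda=1-\ii u/(\pi-\varphi)$ and $\Psi=\ii P$ with $P:=\omega\rho\tanh(\omega u/2)$. Therefore
\begin{equation}\label{eq:osc}
\alpha^{-k}\int\zeta^kd\nu_0=\sqrt S\int_{-\varphi}^{\varphi}A(\vartheta)e^{\ii\Theta(\vartheta)}d\vartheta,\qquad\Theta:=k\vartheta-SP-\frac{u\log S}{2(\pi-\varphi)}.
\end{equation}
Here $A$ is smooth on $[-\varphi,\varphi]$, does not depend on $k$ or $T$, and has $A(0)=0$. The two halves of the integral are conjugate, so we consider $\vartheta>0$, where $u>0$. Differentiating $P'=\omega^2\rho\,u'/(1+\cosh\omega u)$ gives
\[
-P''=P'u'\Bigl[\omega\tanh\frac{\omega u}2-\frac{\sinh u}{\cosh u+\cos\varphi}\Bigr]\geqslant P'u'\Bigl[\omega-\frac2{1+\cos\varphi}\Bigr]\tanh\frac u2 .
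\]
The last bracket is positive because $\cos\varphi>1-2\varphi/\pi$. Hence $-P''\gtrsim e^{(2-\omega)u}\tanh(u/2)$, while $u''=u'\sinh u/\sin\varphi\lesssim e^{2u}\tanh(u/2)$.

Let $\vartheta_1$ be the point where $e^u=\sqrt S$, so that $\varphi-\vartheta_1\lesssim S^{-1/2}$. On $(0,\vartheta_1]$ we have $e^{\omega u}\log S\leqslant S^{3/4}\log S=o(S)$. For large $T$ the term $-SP''$ therefore dominates $\Theta''$, and
\[
\Theta''(\vartheta)\gtrsim S\tanh(u/2)\gtrsim S\vartheta\qquad(0<\vartheta\leqslant\vartheta_1),
\]
uniformly in $k$. Van der Corput's lemma \cite[Chapter VIII, Proposition 2]{Stein} states that a smooth real phase with $|\Theta''|\geqslant c>0$ on an interval satisfies $|\int e^{\ii\Theta}|\leqslant8c^{-1/2}$ over that interval. Thus $\bigl|\int_\vartheta^{\vartheta_1}e^{\ii\Theta}\bigr|\lesssim(S\vartheta)^{-1/2}$. Using $A(0)=0$,
\[
\Bigl|\int_0^{\vartheta_1}Ae^{\ii\Theta}\Bigr|=\Bigl|\int_0^{\vartheta_1}A'(\vartheta)\Bigl(\int_\vartheta^{\vartheta_1}e^{\ii\Theta}\Bigr)d\vartheta\Bigr|\lesssim S^{-1/2}.
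\]
The interval $[\vartheta_1,\varphi]$ also contributes $O(S^{-1/2})$. So \eqref{eq:osc} is bounded, and for both classes $|\int\zeta^kd\nu_0|\lesssim\alpha^k$.

\emph{Step 3: two corrections.} By Step 2, $|\int Q\,d\nu_0|\lesssim\|Q\|_\alpha$ for every entire $Q$. By \eqref{eq:euler} and \eqref{eq:cauchy}, replacing $t^{\zeta-1}/\Gamma(\zeta)$ by $\Phi_t(\zeta)$ in \eqref{eq:identity} costs $O(1/t)$. Thus $\nu_0$ has every required property except the values of its first two moments. Set $\nu=\nu_0+a\delta_{1/4}+a'\delta_0$, with $a=4(r_T-\int\zeta\,d\nu_0)$ and $a'=r_T-\int d\nu_0-a$. Both numbers are real and $O(1)$, and the first two moments now equal $r_T$. The other properties persist, because $\Phi_t(0)=0$ and $\Phi_t(1/4)\lesssim t^{-3/4}$ is square summable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\nu$ from Lemma~\ref{lem:measure}, let $\varepsilon>0$ be a small constant depending only on $\alpha$ and $R$, and put
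\[
c_k:=\frac\varepsilon{1-\alpha}\int(z/\alpha)^k(1-z)\,d\nu .
\]
Then $c_0=0$ and $|c_k|\lesssim\varepsilon$, so we may assume $|c_k|\leqslant1/8$. Let $p_k^j(g)$ be the probability that the random walk of $\E^j$, started uniformly in $\N_g$, is in $\N_1$ after $k$ steps. We will construct networks with
\begin{equation}\label{eq:match}
p^1_k(g)-p^0_k(g)=c_k\quad(0\leqslant k\leqslant J),\qquad\tfrac14\leqslant p^0_1(g)\leqslant\tfrac34,\qquad\text{for }g=1,2.
\end{equation}
The case $k=0$ is automatic.

\emph{Step 1: the networks for $\Dir$.} Arrange the consumers in layers $0,\dots,2J$, indexed modulo $2J+1$. Each layer other than $0$ has one consumer from each segment. Layer $0$ has the remaining $N=n/2-2J$ consumers of each segment, and $N-1\geqslant n/4$. Put
\[
\gamma_0=0,\qquad\gamma_k=-\gamma_{J+k}=\frac{n\,c_k}{2(N-1)}\quad(1\leqslant k\leqslant J).
\]
These numbers sum to zero and have absolute value at most $1/4$. In $\E^1$, a consumer of layer $l$ spreads weight $\frac12+\gamma_{l+1}$ uniformly over the members of $\N_1$ in layer $l+1$, and weight $\frac12-\gamma_{l+1}$ over the members of $\N_2$ in that layer. For $1\leqslant k\leqslant J$,
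\[
p_k^1(g)=\frac12+\frac2n\Bigl(N\gamma_k+\sum_{l=1}^{2J}\gamma_{l+k}\Bigr)=\frac12+\frac{2(N-1)}n\gamma_k=\frac12+c_k .
\]
Let $\E^0$ be the same network with all $\gamma_l=0$. Then \eqref{eq:match} holds.

\emph{Step 2: the networks for $\Und$.} Here $c_k=\int\lambda^kd\nu'$ for a real signed measure $\nu'$ on $[0,1]$ with mass zero and total variation $\|\nu'\|\lesssim\varepsilon$. Hence $c_k=-\int(1-\lambda^k)\,d\nu'$. So $(c_1,\dots,c_J)$ lies in $\|\nu'\|$ times the convex hull of the compact set of vectors $\pm(1-\lambda^k)_{k=1}^J$, $\lambda\in[0,1]$. By Carath\'eodory's theorem,
\[
c_k=\sum_{l=0}^Jy_l(1-\lambda_l^k)\quad(1\leqslant k\leqslant J),\qquad\sum_l|y_l|\leqslant\|\nu'\|,\qquad\lambda_l\in[0,1].
\]
Let $\xi_0=\sqrt{1-1/R}$ and $L=n/4$, and take $\varepsilon$ so small that $\|\nu'\|\leqslant\xi_0/8$. The network $\E^1$ is a disjoint union of $L$ blocks from Example~\ref{ex:block}. For each $y_l\neq0$ it has $L_l=\lceil2L|y_l|/\xi_0\rceil$ blocks $(\lambda_l,2Ly_l/L_l)$. This uses at most $L/4+J+1\leqslant L/2$ blocks, and the rest are blocks $(0,0)$. The network $\E^0$ has the same values of $\lambda$, with $\xi=0$ in every block.

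Every block has $|\xi|\leqslant\xi_0$, so both networks have irregularity at most $1/(1-\xi_0^2)=R$. Averaging \eqref{eq:block} over the blocks gives the first part of \eqref{eq:match}. The second part holds because at least half of the blocks are $(0,0)$.

\emph{Step 3: the steady states.} We have $\mu(\E^j)=(1-\alpha)\sum_k\alpha^k\bigl(p^j_k(1)+p^j_k(2)\bigr)/2$, and $(1-\alpha)\sum_k\alpha^kc_k=\varepsilon\int d\nu=\varepsilon r_T$. By \eqref{eq:match} and $\alpha^J\leqslant1/T$,
\[
\mu(\E^1)-\mu(\E^0)\geqslant\varepsilon r_T-2/T .
\]
Since $r_T\geqslant T^{-1/2}$, this proves (a) for large $T$.

\emph{Step 4: the polls.} Write $(1-\Phi_t(z))/(1-z)=\sum_kq_k(t)z^k$. The number $q_k(t)$ is the sum of the coefficients of $\Phi_t$ of degree above $k$. So it lies in $[0,1]$, and $q_1(t)=1-1/t$. With zero initial awareness, \eqref{eq:Phi} reads $\x(t)=(1-\alpha)\sum_kq_k(t)\alpha^k\E^k\h$. Under $\E^j$, the average awareness of firm $s$ in $\N_g$ is therefore $a^j_{g,1}(t)h_{s,1}+a^j_{g,2}(t)h_{s,2}$, where
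\[
a^j_{g,1}(t):=(1-\alpha)\sum_kq_k(t)\alpha^kp^j_k(g),\qquad a^j_{g,2}(t):=(1-\alpha)\sum_kq_k(t)\alpha^k\bigl(1-p^j_k(g)\bigr).
\]
These two numbers sum to $1-\Phi_t(\alpha)$. An answer from $\N_g$ can thus be generated in two stages. First draw a label $1$, $2$ or $0$ with probabilities $a^j_{g,1}(t)$, $a^j_{g,2}(t)$ and $\Phi_t(\alpha)$. Given a label $l\in\{1,2\}$, name firm $s$ with probability $h_{s,l}$, and given the label $0$, name no firm. The second stage does not depend on $j$, so it suffices to compare the laws of the segments and labels.

Let $D_g(t):=a^1_{g,1}(t)-a^0_{g,1}(t)$. Then $D_g(1)=0$. Since $(1-\alpha)\sum_kq_k(t)\alpha^kc_k=\varepsilon\int(1-\Phi_t)\,d\nu$, \eqref{eq:match} gives
\[
|D_g(t)|\leqslant\varepsilon\Bigl|r_T-\int\Phi_t\,d\nu\Bigr|+\frac2T .
\]
For $t\geqslant2$, the term $k=1$ shows that $a^0_{g,1}(t),a^0_{g,2}(t)\geqslant\alpha(1-\alpha)/8$. The Kullback--Leibler divergence is additive over independent polls and is at most the $\chi^2$ divergence for each poll. The total divergence is therefore at most
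\[
\sum_{t=2}^T\frac12\sum_{g=1}^2D_g(t)^2\Bigl(\frac1{a^0_{g,1}(t)}+\frac1{a^0_{g,2}(t)}\Bigr)\lesssim\varepsilon^2+\frac1T .
\]
For small $\varepsilon$ and large $T$ it is at most $1/2$. Pinsker's inequality, $\mathrm{TV}\leqslant\sqrt{\mathrm{KL}/2}$, gives (b). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\emph{Upper bound.} Let $\boldsymbol\Delta(\ell)$ be $\mathbf Z(\ell)$ minus its conditional mean, so that $\|\boldsymbol\Delta(\ell)\|_\infty\leqslant1$. Subtracting \eqref{eq:dyn} from \eqref{eq:random} and iterating gives $\mathbf X(t)-\x(t)=\sum_{\ell\leqslant t}\ell^{-1}\Phi_{\ell,t}(\alpha\E)\boldsymbol\Delta(\ell)$. Hence
\[
\sum_tv_t(Y_t-\bar x^*)=\sum_tv_t\bigl(Y_t-\bar X(t)\bigr)+\sum_\ell\frac1n\one^\top F_\ell(\alpha\E)\boldsymbol\Delta(\ell)+\sum_tv_t\bigl(\bar x(t)-\bar x^*\bigr).
\]
The first sum has second moment $O(1)$ by conditional independence and \eqref{eq:var}. The terms of the second sum are martingale differences bounded by $\|F_\ell\|_\alpha$, so its second moment is $O(1)$ by \eqref{eq:strong}. The third sum is at most $\|F\|_\alpha\lesssim1$ in absolute value. Dividing by \eqref{eq:norm} gives the bound.

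\emph{Lower bound.} Take $4T^2$ disjoint copies of $\E^0$, or of $\E^1$, with $\h=\one_{\N_1}$ and zero initial awareness. The steady states are as in Theorem~\ref{thm:lower}, and the copies evolve independently. The event that two polls fall in the same copy has the same probability under both networks, and this probability is at most $1/8$. Conditionally on its complement the $Y_t$ are independent, and since $\mathbb E\,\mathbf X(t)=\x(t)$, they have the same law as under \eqref{eq:dyn}. The total variation distance is thus at most $5/8$. The argument of Corollary~\ref{cor:main} now applies with $3/16$ in place of $1/4$. \hfill$\square$

\end{document}
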